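# Fast Dual Evaluation and Its Limits in Entropy-Regularized Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element solvers for entropy-regularized semi-discrete optimal transport repeatedly sum a Gibbs kernel between $n$ quadrature nodes and $N$ target points. Khamlich, Romor and Rozza accelerate this step by truncation and R-tree queries. We study how far it can be accelerated for the quadratic cost, with points in the unit ball of fixed dimension $d$ and regularization $\varepsilon\le1$. First, on every instance with comparable weights, an accurate truncation at a nearly optimal potential retains $\Omega(nN\varepsilon^{d/2})$ terms. Second, a randomized algorithm evaluates the dual functional and its gradient in expected $O(n+N+\varepsilon^{-d/2})$ real operations, up to logarithmic factors, for arbitrary nodes, targets and potentials. It does so through a sparse nonnegative factorization of the conditional plan. Third, for $d\ge4$ the exponent $d/2$ is optimal among all linear schemes that apply this plan with subpolynomial cancellation. The counterexample is a small perturbation of the midpoint rule on a uniform mesh.

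## 1. Introduction

Semi-discrete optimal transport couples a continuous density with a finite set of weighted points. Adding an entropic penalty of strength $\varepsilon$ [1] gives the regularized problem (RSOT), whose dual is a smooth convex function of one potential per target. When the density is given on a finite element mesh, each evaluation of the dual couples $n$ quadrature nodes with $N$ targets.

Khamlich, Romor and Rozza [2] identify this evaluation as the bottleneck. They drop pairs whose cost exceeds an error-controlled cutoff and retrieve the others with an R-tree, aiming at logarithmic work per node. Truncation based on the potentials was developed earlier by Schmitzer [3]. The authors of [2] also point to the analogy with multipole methods. We ask what either approach can achieve.

Classical fast summation does not settle the question. The fast Gauss transform [4] controls the error relative to the total weight, whereas the sums in RSOT can be smaller than this weight by a factor $e^{-c/\varepsilon}$. Global low-rank approximation [5] reaches the required accuracy at a cost of about $(n+N)\varepsilon^{-d}$.

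The closest bounds concern softmax attention, which contains our problem in head dimension $D=d+1$. For $n=N$, Gupta et al. [6] combine polynomial expansions with range searching to obtain the exponent $2-1/D$ at any temperature. Huang and Chen [7] match the best known bounds for maximum inner product, whose exponent is $2-2/(\lfloor D/2\rfloor+1)$. This equals $4/3$ for $d=3,4$ and tends to $2$ as $d$ grows. For approximate *maxima* with error $t$, the Macbeath hierarchies of Arya, da Fonseca and Mount [8] have a preprocessing term $t^{-d/2-\alpha}$, for any $\alpha>0$. That work does not treat weighted sums.

We prove three results for the quadratic cost in fixed dimension.

1. **The Cost of Truncation.** With comparable weights and a nearly optimal potential, any truncation with functional error at most $\varepsilon/2$ keeps $\Omega(N\varepsilon^{d/2})$ targets per node on average. This holds on every instance, however the terms are selected.

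2. **Near-Linear Evaluation.** An expected $O(n+N+\varepsilon^{-d/2})$ operations suffice, up to factors polylogarithmic in $N$, $1/\varepsilon$ and the inverse accuracy. On a quasi-uniform mesh of size $h$, the cost is therefore near-linear whenever $\varepsilon\gtrsim h^2$, for every target and every potential.

3. **Optimality of the Exponent.** For $d\ge4$, linear schemes with subpolynomial cancellation need polynomially more than linear work in the worst case, as soon as $n+N=\varepsilon^{-\omega}$ with $0<\omega<d/2$.

Section 2 formulates the problem, and Sections 3–5 present the three results. Section 6 discusses their scope. The main proofs are in the appendices.

## 2. Mathematical Formulation of the Evaluation Problem

Let the nodes $x_1,\dots,x_n$ and the targets $y_1,\dots,y_N$ lie in the unit ball of $\mathbb R^d$. They carry positive probability weights $\mu_i$ and $\nu_j$. We assume $0<\varepsilon\le1$. The constants $c,C>0$ and all implicit constants depend only on $d$. We count real arithmetic operations, comparisons, exponentials, logarithms and uniform random draws at unit cost.

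For $\psi\in\mathbb R^N$, the discretized dual functional of [2] is
$$
J(\psi)=\varepsilon\sum_i\mu_i\log S_i(\psi)-\sum_j\nu_j\psi_j,\qquad
S_i(\psi)=\sum_j\nu_j e^{(\psi_j-|x_i-y_j|^2/2)/\varepsilon}.
$$
Put $v_j=|y_j|^2/2-\psi_j-\varepsilon\log\nu_j$, and add a constant to $\psi$ so that $\min_jv_j=0$. Define affine functions and their *slacks* by
$$
\ell_j(x)=\langle x,y_j\rangle-v_j,\qquad s_{ij}=\max_{j'}\ell_{j'}(x_i)-\ell_j(x_i)\ge0.
$$
The *conditional plan* is the row-stochastic matrix
$$
P_{ij}=\frac{e^{\ell_j(x_i)/\varepsilon}}{\sum_{j'}e^{\ell_{j'}(x_i)/\varepsilon}},
$$
and $\nabla J=P^{\mathsf T}\mu-\nu$. For matrices, $\|\cdot\|_\infty$ denotes the largest $\ell^1$ norm of a row.

**Problem 2.1 (Dual Evaluation).** Given $0<\delta<1$, compute every $\log S_i$ within $\delta$, and represent a matrix $\widetilde P$ with $\|\widetilde P-P\|_\infty\le\delta$.

**Remark 2.2 (Choice of Accuracy).** A solution gives $J$ within $\varepsilon\delta$. It gives $\nabla J$ within $\delta$ in the $\ell^1$ norm, which is the norm of the stopping criterion in [2]. Moreover, $S_i(\psi+\Delta)/S_i(\psi)=(Pe^{\Delta/\varepsilon})_i$. Up to constants, approximating $P$ therefore amounts to having a linear summation rule that remains accurate for all $|\Delta|_\infty\le\varepsilon$.

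## 3. The Cost of Truncation

For a set $\mathcal I$ of pairs $(i,j)$, let $J^{\mathcal I}$ be the functional obtained by keeping only these terms in the sums $S_i$.

**Theorem 3.1 (Lower bound for truncation).** *Suppose that $\|\nabla J(\psi)\|_1\le1/4$ and $J(\psi)-J^{\mathcal I}(\psi)\le\varepsilon/2$. Then*
$$
\sum_{(i,j)\in\mathcal I}\mu_i\nu_j\ge c\,\varepsilon^{d/2}.
$$
*In particular, if $\mu_i\le\Gamma/n$ and $\nu_j\le\Gamma/N$, then $|\mathcal I|\ge c\,\Gamma^{-2}nN\varepsilon^{d/2}$.*

*Proof.* See Appendix A. ∎

At fixed $\varepsilon$ and $\Gamma$, no cutoff or spatial index can thus save more than a constant factor once the optimizer approaches convergence. To save more, terms must be aggregated.

## 4. Accelerating the Evaluation with Anisotropic Clusters

**Theorem 4.1 (Fast evaluation).** *Let $\mathcal L=\log(4N/(\varepsilon\delta))$. A randomized algorithm solves Problem 2.1, for all nodes, targets and potentials, in an expected number of operations at most*
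$$
C\big((n+N)\mathcal L^{d+2}+\varepsilon^{-d/2}\mathcal L^{4d+3}\big).
$$
*The output is always correct. The matrix $\widetilde P$ is row-stochastic and is given as a product $UMV^{\mathsf T}$ of nonnegative matrices, whose expected number of nonzero entries obeys the same bound.*

*Proof.* Appendix B derives the theorem from Propositions 4.2 and 4.3 below. ∎

### 4.1. The Cluster Hierarchy

Set $t_*=\varepsilon\log(4N/\delta)$. Let $l_*\ge0$ be the least integer with $2^{l_*}t_*\ge1$, and put $t_l=2^{l_*-l}t_*$ for $0\le l\le l_*$.

At level $l$ we maintain a partition of the nodes into clusters $A$, a family of disjoint target clusters $B$, and a list $E_l$ of pairs $(A,B)$. They satisfy two invariants.

- **(I1)** Every $(i,j)$ with $s_{ij}\le t_l$ belongs to $A\times B$ for some $(A,B)\in E_l$.
- **(I2)** If $(A,B)\in E_l$, then $s_{ij}\le5t_l$ throughout $A\times B$.

Level zero has a single pair, consisting of all nodes and the targets with $v_j\le2+t_0$. Both invariants hold there because $|s_{ij}-v_j|\le2$.

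Let $\mathcal N(A)$ be the union of the clusters paired with $A$, and define $\mathcal N(B)$ in the same way. These lists determine seminorms on vectors $w$ and on affine functions $\ell$:
$$
\|w\|_A=\frac1{t_l}\max_{j,j'\in\mathcal N(A)}\langle w,y_j-y_{j'}\rangle,\qquad
\|\ell\|_B=\frac1{t_l}\max_{i\in\mathcal N(B)}|\ell(x_i)|.
$$
Each cluster is split in its own seminorm, so it can become long and thin in any direction. We identify affine functions with vectors in $\mathbb R^{d+1}$, and fix representatives $i(A)\in A$ and $j(B)\in B$.

> **Algorithm 1 (Refinement from level $l$ to level $l+1$).**
>
> 1. Compute linear maps $F_A$ on $\mathbb R^d$ with $\|w\|_A\le|F_Aw|_\infty\le C\|w\|_A$, and analogous maps $F_B$ on $\mathbb R^{d+1}$.
> 2. Split $A$ according to the cells of a cubic grid of side $1/6$ that contain the points $F_Ax_i$. Split $B$ likewise, using $F_B\ell_j$. Every grid receives an independent uniform shift.
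> 3. For $(A,B)\in E_l$ and children $A'\subset A$, $B'\subset B$, compute
> $$\hat s(A',B')=\max_{B''}\,(\ell_{j(B'')}-\ell_{j(B')})(x_{i(A')}),$$
> where $B''$ runs over the children of the clusters paired with $A$.
> 4. Put $(A',B')$ in $E_{l+1}$ if $\hat s(A',B')\le t_l$. Discard unpaired target clusters.

**Proposition 4.2 (Refinement).** *Algorithm 1 preserves (I1) and (I2), and takes $O(n+N+|E_l|)$ operations.*

*Proof.* See Appendix B. ∎

### 4.2. Counting the Interactions

One cluster may interact with polynomially many others. A bound on the number of clusters is therefore not enough, and the central estimate bounds the number of pairs.

**Proposition 4.3 (Number of interactions).** *For $1\le l\le l_*$,*
$$
\mathbb E|E_l|\le C(l+2)^{2d+1}t_l^{-d/2}.
$$

*Proof.* See Appendix C. ∎

**Remark 4.4 (Origin of the Tools).** The analysis uses metric balls that play the role of Macbeath regions [8, 9], a volume product estimate of the kind found in [10], and the familiar device of shifted grids [11]. It also uses an operator bound for the Fenchel–Young gap (Lemma C.1). Korsky [12] recently proved a Fenchel–Young incidence bound of this type. The lemma is also a dual form of a known comparison between regularized and unregularized transport costs (see [13]). Our contribution is to apply it to paths with three edges, which counts interacting regions whatever their shapes and volumes.

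## 5. Limits of Acceleration for Small Regularization

**Definition 5.1 (Linear Scheme).** A linear scheme is a finite directed acyclic graph with nonzero complex edge weights. The vertices without incoming edges are the $N$ inputs. Every other vertex computes the weighted sum of its predecessors, and $n$ distinct such vertices are the outputs.

The scheme computes a matrix $\widetilde P$, and its *size* $W$ is the number of edges. Replacing all weights by their moduli gives a scheme that computes a matrix $Q$. The *cancellation factor* is $\Lambda=\max\{1,\|Q\|_\infty\}$.

The depth is unrestricted, and the scheme may depend arbitrarily on the instance. The factor $\Lambda$ is the amplification that appears in the usual rounding error bounds. Theorem 4.1 produces schemes with $\Lambda=1$, as does truncation followed by row normalization.

**Theorem 5.2 (A hard quadrature rule).** *Let $d\ge4$ and $0<\theta\le1/4$. Let $k\ge2$ be an integer and $L$ a positive multiple of $k^2$. Put $n=L^d$ and $h=1/(\sqrt d\,L)$, and suppose that*
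$$
\varepsilon\le\frac{\theta h^2}{36k^4\log(8n)}.\tag{1}
$$
*There is an instance with $\mu_i=1/n$ and $N<2n$, whose nodes lie within $\theta h$, in each coordinate, of the cell midpoints of a uniform cubic mesh of size $h$, with the following property. At the optimal potential, every linear scheme with $\|\widetilde P-P\|_\infty\le1/4$ satisfies*
$$
W\Lambda^3\ge nk/7000.
$$

*Proof.* See Appendix D. ∎

The construction starts from the point–line configuration of Elekes [14] and the quadratic lifting that Erickson [15] used for halfspace emptiness. We flatten many copies of it so that together they fill a mesh. The counting argument extends Nechiporuk's bound for monotone circuits (see [16]) to constant error and signed weights.

**Corollary 5.3 (The threshold).** *Fix $d\ge4$ and $\omega>0$. For each instance, minimize $W\Lambda^3$ over schemes with $\|\widetilde P-P\|_\infty\le1/4$. Let $\mathcal W(\varepsilon)$ be the supremum of this quantity over instances with $n+N\le\varepsilon^{-\omega}$. As $\varepsilon\to0$:*

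1. *If $\omega\ge d/2$, then $\mathcal W(\varepsilon)=\varepsilon^{-\omega+o(1)}$.*
2. *If $\omega<d/2$, then $\mathcal W(\varepsilon)\ge c\,\varepsilon^{-\omega-\gamma}$ for each fixed $0<\gamma<\min\{\frac{\omega}{2d},\frac{d-2\omega}{4d}\}$.*

*In particular, for $d\ge4$, Theorem 4.1 fails if $d/2$ is replaced by any smaller exponent.*

*Proof.* The first claim follows from Theorem 4.1 and $W\ge n$. For the second, take $\theta=1/4$ and $k=\lfloor\varepsilon^{-\gamma}\rfloor$. Let $L$ be the largest multiple of $k^2$ with $3L^d\le\varepsilon^{-\omega}$. Since $2\gamma<\omega/d$, we have $L^d\asymp\varepsilon^{-\omega}$. Since $4\gamma+2\omega/d<1$, condition (1) holds for small $\varepsilon$, and Theorem 5.2 applies. ∎

## 6. Conclusion

For the quadratic cost, the work $nN\varepsilon^{d/2}$ that truncation requires under the hypotheses of Theorem 3.1 can be replaced by $n+N+\varepsilon^{-d/2}$, up to logarithms. This is essentially the size of the input whenever the mesh resolves the length $\sqrt\varepsilon$. For $d\ge4$, linear schemes with subpolynomial cancellation cannot extend this range by any power of $\varepsilon$.

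We make no claim that the term $\varepsilon^{-d/2}$ is needed for $d\le3$. Theorem 5.2 also does not exclude schemes with polynomially large cancellation, or nonlinear algorithms that return only a single gradient. Finally, the logarithmic exponents in Theorem 4.1 are large, and the method has not been implemented.

## References

1. M. Cuturi, *Sinkhorn distances: lightspeed computation of optimal transport*, NIPS, 2013.
2. M. Khamlich, F. Romor, G. Rozza, *Efficient numerical strategies for entropy-regularized semi-discrete optimal transport*, arXiv:2507.23602.
3. B. Schmitzer, *Stabilized sparse scaling algorithms for entropy regularized transport problems*, SIAM J. Sci. Comput. 41 (2019).
4. L. Greengard, J. Strain, *The fast Gauss transform*, SIAM J. Sci. Stat. Comput. 12 (1991).
5. J. Altschuler, F. Bach, A. Rudi, J. Weed, *Approximating the quadratic transportation metric in near-linear time*, arXiv:1810.10046.
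6. S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye, *Subquadratic algorithms and hardness for attention with any temperature*, arXiv:2505.14840.
7. Z. Huang, G. Chen, *Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds*, arXiv:2611.06055.
8. S. Arya, G. D. da Fonseca, D. M. Mount, *Near-optimal ε-kernel construction and related problems*, arXiv:1703.10868.
9. A. Abdelkader, D. M. Mount, *Economical Delone sets for approximating convex bodies*, SWAT, 2018.
10. R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, arXiv:1910.14459.
11. S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM 45 (1998).
12. S. Korsky, *Sharp antipode-neighbor bounds in every dimension*, arXiv:2610.14037.
13. L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré, *Faster Wasserstein distance estimation with the Sinkhorn divergence*, arXiv:2006.08172.
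14. G. Elekes, *Sums versus products in number theory, algebra and Erdős geometry*, in Paul Erdős and His Mathematics II, 2002.
15. J. Erickson, *New lower bounds for halfspace emptiness*, FOCS, 1996.
16. S. Jukna, I. Sergeev, *Complexity of linear Boolean operators*, Found. Trends Theor. Comput. Sci. 9 (2013).
17. G. Carlier, P. Pegon, L. Tamanini, *Convergence rate of general entropic optimal transport costs*, Calc. Var. Partial Differential Equations 62 (2023).

## Appendix A. Proof of the Lower Bound for Truncation

We use Minty's coordinate $x+y$, as was done for entropic costs in [17]. Put $\pi_{ij}=\mu_iP_{ij}$ and $\tilde\nu_j=\sum_i\pi_{ij}$. Partition the pairs $(i,j)$ into at most $C\varepsilon^{-d/2}$ classes, so that in each class the points $x_i+y_j$ form a set of diameter at most $2\sqrt\varepsilon$.

Since $\langle a,b\rangle\le|a+b|^2/4$, two pairs in the same class $Z$ satisfy
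$$
\pi_{ij}\pi_{i'j'}=e^{\langle x_i-x_{i'},\,y_j-y_{j'}\rangle/\varepsilon}\,\pi_{ij'}\pi_{i'j}\le e\,\pi_{ij'}\pi_{i'j}.
$$
Summing over $(i',j')\in Z$ gives $\pi_{ij}\pi(Z)\le e\,\mu_i\tilde\nu_j$. Each class therefore contributes at most $e$ to the sum
$$
\sum_{i,j}\frac{\pi_{ij}^2}{\mu_i\tilde\nu_j}\le C\varepsilon^{-d/2}.\tag{2}
$$

Next, since $-\log r\ge1-r$,
$$
\frac\varepsilon2\ge J-J^{\mathcal I}=-\varepsilon\sum_i\mu_i\log\sum_{j:(i,j)\in\mathcal I}P_{ij}\ge\varepsilon\,(1-\pi(\mathcal I)).
$$
The columns with $\tilde\nu_j>2\nu_j$ have total mass at most $2\sum_j(\tilde\nu_j-\nu_j)_+=\|\nabla J\|_1\le1/4$. Removing them from $\mathcal I$ leaves a set $\mathcal I'$ with $\pi(\mathcal I')\ge1/4$. By Cauchy–Schwarz and (2),
$$
\frac1{16}\le C\varepsilon^{-d/2}\sum_{\mathcal I'}\mu_i\tilde\nu_j\le2C\varepsilon^{-d/2}\sum_{\mathcal I}\mu_i\nu_j.\qquad∎
$$

## Appendix B. Derivation of the Fast Algorithm

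**Lemma B.1 (Frames).** *Let $Z\subset\mathbb R^p$ be finite, with $p\le d+1$. In $O(1+|Z|)$ operations one can find at most $p$ orthogonal vectors $e_k$ with two properties. Every element of $Z$ is a combination of them with coefficients in $[-1,1]$. For every linear $f$, we have $\max_k|f(e_k)|\le2^p\max_Z|f|$.*

We call these vectors a *frame* of $Z$. Together, the two properties show that $\max_k|f(e_k)|$ and $\max_Z|f|$ are comparable.

*Proof.* Run Gram–Schmidt, taking as $e_k$ the longest residual of an element of $Z$, until all residuals vanish. The coefficient bound follows from Cauchy–Schwarz. Each $e_k$ is an element of $Z$ minus a combination of earlier vectors with coefficients in $[-1,1]$. Induction gives $|f(e_k)|\le2^{k-1}\max_Z|f|$. ∎

### Proof of Proposition 4.2

Write $t=t_l$. By (I1), $\mathcal N(A)$ contains a maximizer of $j\mapsto\ell_j(x_i)$ for every $i\in A$. Fix $j_A\in\mathcal N(A)$.

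*Cost.* For each $B$, compute a frame of $\{y_j-y_{j(B)}:j\in B\}$. For each $A$, collect these frames and the vectors $y_{j(B)}-y_{j_A}$, over all $B$ paired with $A$. The maximum of $|\langle w,\cdot\rangle|$ over this collection is comparable to $t\|w\|_A$. A frame of the collection, multiplied by $C/t$ and padded with zeros, gives the rows of $F_A$.

For $F_B$, proceed in the same way with the frames of $\{(x_i,1):i\in A\}$, over all $A$ paired with $B$. The total cost is $O(n+N+|E_l|)$.

We have the identities
$$
\langle x_i-x_{i'},y_j-y_{j'}\rangle=(s_{i'j}-s_{ij})+(s_{ij'}-s_{i'j'}),\qquad
(\ell_j-\ell_{j'})(x_i)=s_{ij'}-s_{ij}.\tag{3}
$$
By (I2), every cluster has diameter at most $10$ in its own seminorm. It therefore has $O(1)$ children, and Steps 2–4 obey the same cost bound.

*Invariants.* Let $i\in A'$ and $j\in B'$, with $A',B'$ as in Step 3. Then
$$
s_{ij}=\max_{j'\in\mathcal N(A)}(\ell_{j'}-\ell_j)(x_i).
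$$
Every child has diameter at most $1/6$ in the seminorm of its parent. Replace $i$, $j$ and $j'$ in turn by the representatives of the children containing them. Each replacement changes the expression by at most $t/6$, so $|s_{ij}-\hat s(A',B')|\le t/2$.

Hence every pair $(i,j)$ with $s_{ij}\le t/2$ is retained, and every retained pair has $s_{ij}\le3t/2\le5t_{l+1}$. ∎

### Proof of Theorem 4.1

Build the hierarchy down to level $l_*$. For $i\in A$, set
$$
K_{ij}=e^{\Phi_A(x_i,\ell_j)},\qquad \Phi_A(x,\ell)=(\ell-\ell_{j_A})(x)/\varepsilon,
$$
where again $j_A\in\mathcal N(A)$. Normalizing the rows of $K$ gives $P$, and each row sum equals $S_i$ times a known factor. The function $\Phi_A$ is affine in each argument. By (I2), its modulus is at most $5\log(4N/\delta)$ on every listed block $A\times B$.

*Barycentric coordinates.* Take a frame $e_1,\dots,e_r$ of $\{x_i-x_{i(A)}:i\in A\}$, and put
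$$
\hat x_0=x_{i(A)}-\sum_pe_p,\qquad \hat x_p=\hat x_0+2re_p\quad(1\le p\le r).
$$
A node with frame coefficients $\xi_p$ is a convex combination $\sum_p\alpha_p(i)\hat x_p$, with $\alpha_p(i)=(1+\xi_p)/(2r)$ for $p\ge1$. In the same way, write $\ell_j=\sum_q\beta_q(j)\hat\ell_q$ on $B$. There are at most $d+1$ coordinates $\alpha_p$ and at most $d+2$ coordinates $\beta_q$.

Applying Lemma B.1 in each argument gives $|\Phi_A(\hat x_p,\hat\ell_q)|\le R:=C\log(4N/\delta)$. On the block $A\times B$ we thus have
$$
K_{ij}=e^{-R}\exp\Big(\sum_{p,q}\alpha_p(i)\,G_{pq}\,\beta_q(j)\Big),\qquad G_{pq}=R+\Phi_A(\hat x_p,\hat\ell_q)\in[0,2R].
$$

*Expansion.* Replace the last exponential by its Taylor polynomial of degree $m$. The relative error is at most $(2R)^{m+1}/(m+1)!$, which is below $\delta/4$ for some $m=O(\mathcal L)$. Set all entries outside the listed blocks to zero, and call the result $\widetilde K$.

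Expanding the polynomials gives $\widetilde K=U_0MV^{\mathsf T}$. The matrices $U_0$ and $V$ have one block per cluster, holding the monomials in $\alpha(i)$ and in $\beta(j)$. The matrix $M$ has one block of coefficients per listed pair. All entries are nonnegative.

Forming $U_0$ and $V$ takes $O((n+N)m^{d+2})$ operations. Each power of the bilinear form has $O(m^{2d+1})$ coefficients, so repeated multiplication produces a block of $M$ in $O(m^{2d+2})$ operations. Propositions 4.2 and 4.3 now give the stated cost, because $l_*=O(\mathcal L)$, $|E_0|=1$ and $\sum_lt_l^{-d/2}\le C\varepsilon^{-d/2}$.

*Error.* By (I1), an omitted entry is at most $\delta/(4N)$ times the largest entry of its row. Thus $0\le\widetilde K\le K$, and each row loses at most a fraction $\delta/2$ of its sum. The logarithm of each row sum changes by at most $\delta$. Each normalized row changes by at most $\delta$ in $\ell^1$. Absorbing the normalization into $U_0$ gives $U$. ∎

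## Appendix C. Proof of the Bound on the Number of Interactions

The objects in this appendix are used only in the analysis. Define
$$
u(x)=\max\{\max_j\ell_j(x),\ |x|^2/2-2\},\qquad \sigma(x,y)=u(x)+u^*(y)-\langle x,y\rangle\ge0,
$$
where $u^*$ is the convex conjugate. Since $|x|^2/2-2\le u(x)\le|x|^2/2+1/2$, both $u$ and $u^*$ are finite, and
$$
\sigma(x,y)\ge|x-y|^2/2-5/2.\tag{4}
$$
On the unit ball we have $\max_j\ell_j\ge-1$, so $u=\max_j\ell_j$ there. Consequently,
$$
s_{ij}=\sigma(x_i,y_j)+r_j,\qquad r_j:=v_j-u^*(y_j)\ge0.\tag{5}
$$

**Lemma C.1 (Operator bound).** *For $t>0$, the operator on $L^2(\mathbb R^d)$ with kernel $e^{-\sigma/t}$ has norm at most $(2\pi t)^{d/2}$.*

*Proof.* Let $f,g$ be bounded with compact support, and put
$$
G(z)=z^{d/2}\iint e^{-z\sigma(x,y)}f(x)g(y)\,dx\,dy.
$$
This function is holomorphic for $\operatorname{Re}z>0$ and continuous up to the boundary. Because $\sigma\ge0$, it grows at most polynomially in this half-plane.

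For imaginary $z$, the kernel is the Fourier kernel $e^{z\langle x,y\rangle}$ times unimodular functions of $x$ and of $y$. Plancherel's theorem gives $|G(z)|\le(2\pi)^{d/2}\|f\|_2\|g\|_2$ there. By the Phragmén–Lindelöf principle, the same bound holds at $z=1/t$. ∎

Introduce the pseudometric
$$
\rho_t(x,x')=\sup_y\Big|\log\frac{\sigma(x,y)+t}{\sigma(x',y)+t}\Big|,
$$
which is nonincreasing in $t$. For $0<\eta\le1/3$, let
$$
\mathcal M(x)=\{x':\rho_t(x,x')\le\eta/2\},\qquad \mathcal D(x)=\{y:\sigma(x,y)\le t\}.
$$
Exchanging the two variables defines $\rho_t^*$, $\mathcal M^*(y)$ and $\mathcal D^*(y)$.

**Lemma C.2 (Volume product).** *We have $|\mathcal M(x)|\,|\mathcal D(x)|\ge c(\eta t)^d$, and likewise for $\mathcal M^*(y)$ and $\mathcal D^*(y)$.*

*Proof.* Choose $y_0\in\partial u(x)$, so that $\sigma(x,y_0)=0$. Suppose that a vector $w$ satisfies
$$
|\langle w,y-y'\rangle|\le\eta t/8\qquad\text{for all }y,y'\in\mathcal D(x).\tag{6}
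$$
If $\sigma(x,y)>t$, convexity places $y_0+t(y-y_0)/\sigma(x,y)$ in $\mathcal D(x)$. Hence $|\langle w,y-y_0\rangle|\le(\eta/8)\max\{t,\sigma(x,y)\}$ for every $y$. It follows that
$$
\tau:=u(x+w)-u(x)-\langle w,y_0\rangle=\sup_y\big(\langle w,y-y_0\rangle-\sigma(x,y)\big)\in[0,\eta t/8].
$$
Therefore
$$
|\sigma(x+w,y)-\sigma(x,y)|=|\tau-\langle w,y-y_0\rangle|\le\tfrac\eta4\,(\sigma(x,y)+t),
$$
and so $x+w\in\mathcal M(x)$.

The set $\mathcal D(x)$ is a convex body. By John's theorem, it lies in an ellipsoid of volume at most $d^d|\mathcal D(x)|$. Write this ellipsoid as a translate of the image of the unit ball under a matrix $\Sigma$. Then (6) holds whenever $|\Sigma^{\mathsf T}w|\le\eta t/16$, which proves the claim. The starred case follows in the same way, since $u^{**}=u$. ∎

Choose a maximal set of nodes with mutual $\rho_t$-distances greater than $\eta$, and call them centers. Assign each node to a center within distance $\eta$. This partitions the nodes into *groups*. Group the targets in the same way, using $\rho_t^*$. A node group and a target group are *linked* if $\sigma(x_i,y_j)\le5t$ for some of their members.

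**Lemma C.3 (Linked groups).** *For $t\le1$, at most $C\eta^{-2d}t^{-d/2}$ pairs of groups are linked.*

*Proof.* Let $T$ be the operator with kernel $\mathbf 1_{\{\sigma\le16t\}}$. This kernel is at most $e^{1-\sigma/(16t)}$, so Lemma C.1 gives $\|T\|\le Ct^{d/2}$. Let $\chi$ be the indicator of the ball of radius $4$, and put $f=T\chi$ and $g=T^*\chi$.

Let $\bar x$ be a node center. By (4), $\mathcal D(\bar x)$ lies in the ball of radius $4$. Also $\sigma\le16t$ on $\mathcal M(\bar x)\times\mathcal D(\bar x)$. Hence $f\ge|\mathcal D(\bar x)|$ on $\mathcal M(\bar x)$. Applying Lemma C.2, and arguing likewise for a target center $\bar y$, we obtain
$$
\int_{\mathcal M(\bar x)}f\ge c(\eta t)^d,\qquad\int_{\mathcal M^*(\bar y)}g\ge c(\eta t)^d.
$$

If the two groups are linked, then $\sigma+t\le6e^{3\eta}t<17t$ on $\mathcal M(\bar x)\times\mathcal M^*(\bar y)$. These product sets are pairwise disjoint, because the centers are separated. The number of linked pairs, multiplied by $c(\eta t)^{2d}$, is therefore at most
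$$
\iint_{\{\sigma\le16t\}}f(x)g(y)\,dx\,dy=\langle T\chi,TT^*\chi\rangle\le\|T\|^3\|\chi\|_2^2\le Ct^{3d/2}.\qquad∎
$$

### Proof of Proposition 4.3

Fix $l\ge1$, and form the groups with $t=t_l<1$ and $\eta=1/(l+2)$. Keep only the targets with $r_j\le5t$, and divide each target group according to the value of $\lfloor r_j/(\eta t)\rfloor$. This gives at most $6/\eta$ subgroups per group. None of these sets depends on the random shifts.

Fix a node group $X$ and a target subgroup $Y$. Let $p_k$ and $q_k$ be the numbers of clusters at level $k$ that meet $X$ and $Y$, respectively. We show that $\mathbb E[p_lq_l]\le C$.

Let $k<l$, and let $A$ be a cluster at level $k$. For $i,i'\in A\cap X$ we have $\rho_{t_k}(x_i,x_{i'})\le2\eta$. For $j\in\mathcal N(A)$, (I2) and (5) then give
$$
|s_{ij}-s_{i'j}|\le(e^{2\eta}-1)\,6t_k\le18\eta t_k.
$$
By (3), $A\cap X$ has diameter at most $36\eta$ in $\|\cdot\|_A$. The same argument, together with $|r_j-r_{j'}|\le\eta t_k$ on $Y$, shows that $B\cap Y$ has diameter at most $19\eta$ in $\|\cdot\|_B$.

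The images of these sets under $F_A$ and $F_B$ thus lie in cubes of side $C\eta$. An interval of length $\lambda$ meets on average $1+6\lambda$ cells of a randomly shifted grid of side $1/6$. Since the shifts are independent,
$$
\mathbb E[p_{k+1}q_{k+1}\mid\text{levels }0,\dots,k]\le(1+C\eta)^{2d+1}p_kq_k.
$$
As $p_0q_0\le1$ and $l\eta<1$, we obtain $\mathbb E[p_lq_l]\le C$.

By (I2) and (5), every block listed in $E_l$ meets a product $X\times Y$ whose underlying groups are linked. Each such product meets at most $p_lq_l$ blocks. By Lemma C.3, there are at most $C\eta^{-2d-1}t^{-d/2}$ such products. Taking expectations completes the proof. ∎

## Appendix D. Proof of the Lower Bound for Linear Schemes

**Lemma D.1 (Nearly disjoint rows).** *Let $T_1,\dots,T_n$ be $k$-element sets of targets, any two of which share at most one element. Let row $i$ of $P^0$ be the uniform distribution on $T_i$. Every scheme with $\|\widetilde P-P^0\|_\infty\le1/2$ satisfies $W\Lambda^3\ge nk/7000$.*

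*Proof.* Replace the weights by their moduli. For a vertex $g$, let $a_g$ be the coefficient vector of the linear form computed at $g$, normalized to a probability vector. Unless $g$ is an input, $a_g$ is a convex combination of the vectors of its predecessors.

Put $R=\lceil16\Lambda\rceil$. Call $j$ *heavy* at $g$ if $a_g(j)>2/R^2$, and *light* otherwise. At most $R^2/2$ indices are heavy at a vertex. Say that row $i$ *owns* $g$ if the light indices in $T_i$ have $a_g$-mass at least $2/R$. Inputs have no owner.

Every vertex has fewer than $R$ owners. Otherwise, inclusion–exclusion over $R$ owners would give $a_g$ a total mass of at least
$$
R\cdot\frac2R-\binom R2\frac2{R^2}>1.
$$
Let $W_i$ count the edges entering vertices owned by row $i$. Then $\sum_iW_i\le RW$.

Start from output $i$, and repeatedly replace each vertex owned by $i$ with its predecessors. This expresses the normalized row $i$ of $Q$ as a convex combination of at most $\max\{W_i,1\}$ vectors $a_g$, where no $g$ is owned by $i$.

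Let $Z$ be the set of indices that are heavy at one of these vertices, so that $|Z|\le\max\{W_i,1\}R^2/2$. Each of these vectors gives mass less than $2/R$ to $T_i\setminus Z$. Hence
$$
\frac12-\frac{|Z|}k\le\sum_{j\in T_i\setminus Z}|\widetilde P_{ij}|\le\sum_{j\in T_i\setminus Z}Q_{ij}\le\frac{2\Lambda}R\le\frac18.
$$
It follows that $\max\{W_i,1\}\ge3k/(4R^2)$.

If $3k/(4R^2)>1$, summing over $i$ gives $W\ge3nk/(4R^3)$. Otherwise the same inequality follows from $W\ge n$. The claim follows from $R\le17\Lambda$. ∎

### Proof of Theorem 5.2

*Nodes.* Partition $\{0,\dots,L-1\}^d$ into blocks with side lengths $(\lambda_1,\dots,\lambda_d)=(k,k^2,1,\dots,1)$. The block with multi-index $\beta$ has lowest corner $o_\beta=(\beta_m\lambda_m)_m$. Its points are $o_\beta+(p,q,0,\dots,0)$, with $0\le p<k$ and $0\le q<k^2$. Move each such point to
$$
X=o_\beta+\big(p,\ q,\ \theta p^2/k^2,\ \theta pq/k^3,\ 0,\dots,0\big).
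$$
No coordinate moves by more than $\theta$. The nodes are the points $x=hX$, which lie in the unit ball.

*Targets.* Put $H=36k^4/\theta$. For each block $\beta$ and all integers $0\le a<k$ and $|b|<k^2$, define
$$
F_{\beta ab}(X)=HA_\beta(X)+\langle X-o_\beta,w_{ab}\rangle-b^2,
$$
where
$$
A_\beta(X)=\sum_{m=1}^d\sum_{r=1}^{\beta_m}\big(X_m-r\lambda_m+\tfrac12\big),\qquad
w_{ab}=\Big(-2ab,\ 2b,\ -\frac{k^2a^2}\theta,\ \frac{2k^3a}\theta,\ 0,\dots,0\Big).
$$
There are $N<2n$ such affine functions. For $j=(\beta,a,b)$, set $\ell_j(x)=(h^2/H)F_{\beta ab}(x/h)$. Its gradient is the target $y_j=h(\beta+w_{ab}/H)$. Since $|w_{ab}|_\infty<H/2$ and $w_{ab}$ determines $(a,b)$, the targets are distinct and lie in the unit ball.

The functions $\ell_j$ determine $P$. Define $\nu=P^{\mathsf T}\mu$, and recover $\psi$ from the offsets $v_j$ as in Section 2. Then $\nabla J(\psi)=0$, so $\psi$ is optimal.

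*Slacks within a block.* For a node $X$ of block $\beta$, direct expansion gives
$$
F_{\beta ab}(X)=HA_\beta(X)+q^2-(q-ap-b)^2.\tag{7}
$$

*Slacks between blocks.* Let $\beta'\ne\beta$ and $\Delta=|\beta-\beta'|_\infty\ge1$. At a node of block $\beta$, the term $X_m-r\lambda_m+1/2$ is at least $1/2$ for $r\le\beta_m$, and at most $-1/4$ for $r>\beta_m$. Therefore $A_{\beta'}(X)\le A_\beta(X)-\Delta/4$.

Moreover, $|(X-o_{\beta'})_m|\le2\Delta\lambda_m$, so
$$
|\langle X-o_{\beta'},w_{ab}\rangle|\le2\Delta\,(4k^4+3k^4/\theta)\le8\Delta k^4/\theta.
$$
Combining these estimates,
$$
F_{\beta'ab}(X)\le HA_\beta(X)-\Delta k^4/\theta\le HA_\beta(X)-1.\tag{8}
$$

*Conclusion.* By (7) and (8), the maximizers at the node $i=(\beta,p,q)$ form the set
$$
T_i=\{(\beta,\ a,\ q-ap):0\le a<k\}.
$$
Every other target has slack at least $h^2/H$. Two distinct points of the plane lie on at most one common line, so distinct sets $T_i$ share at most one element.

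Condition (1) says that $h^2/(H\varepsilon)\ge\log(8n)$. Row $i$ of $P$ therefore has mass at most $N/(8nk)\le1/8$ outside $T_i$, and it is constant on $T_i$. Thus $\|P-P^0\|_\infty\le1/4$. Every scheme with $\|\widetilde P-P\|_\infty\le1/4$ satisfies the hypothesis of Lemma D.1, which proves the theorem. ∎
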